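\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Exact Order of the Error in the Asymptotic Distribution of Wishart Matrix for Multi-block Dispersion of Population Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the population eigenvalues fall into blocks of very different magnitudes, the normalized eigenvalues and eigenvectors of a Wishart matrix behave like a collection of independent Wishart and normal matrices. Sheena and Takemura obtained this as a weak limit, with the dimension, the degrees of freedom and the blocks fixed. We determine the total variation error of the whole joint approximation up to absolute constants. The result holds for every dimension, every number of blocks and every covariance matrix, provided only that the last block keeps a degree of freedom. The error has the order of the Euclidean norm, truncated at one, of explicit contributions from the dividing points. This gives 1) a necessary and sufficient condition for the approximation when all the parameters vary, and 2) simultaneous confidence regions for the population eigenspaces with a finite-sample bound on the coverage error.
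\end{abstract}

\section{Introduction}

Consider a $p$-dimensional normal vector with covariance matrix $\Sigma>0$. In many models the eigenvalues of $\Sigma$ form groups of different magnitudes. In a factor model with $m$ common factors and small noise, $m$ eigenvalues dominate the other $p-m$. If the factors themselves have several levels of strength, there are several groups, and their number may grow with $p$.

Takemura and Sheena (2005) found the limiting distribution of the sample eigenvalues and eigenvectors when all ratios of successive population eigenvalues tend to zero. An asymptotic expansion for that case is in Sheena and Takemura (2007a). Sheena and Takemura (2006) extended the limit theorem to blocks, and Sheena and Takemura (2007b) applied it to tests and interval estimation. In these papers the dimension, the sample size and the number of blocks are fixed. How far apart must the blocks be when these quantities are large?

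Later work on principal components treats related high-dimensional questions, often without normality. Jung and Marron (2009) and Shen, Shen and Marron (2016) study consistency for tiers of spiked eigenvalues. Wang and Fan (2017) and Cai, Han and Pan (2020) give limit laws for divergent spikes. Koltchinskii and Lounici (2017) and Jirak and Wahl (2024) approximate the distribution of the squared error of a spectral projector. Dinh, Le and Ho (2026) reduce the leading spectrum to a block of bounded size when the effective rank is $o(n)$, where $n$ is the sample size. These results concern parts or functionals of the spectral decomposition. For the whole matrix, the normal approximation holds in total variation only when $p^3=o(n)$ (Jiang and Li (2015), Bubeck et al.\ (2016)). We know of no earlier finite-sample error bound for the joint limit law of Sheena and Takemura.

The setting is as follows. Let $S\sim W_p(n,\Sigma)$, with spectral decompositions
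\[
\Sigma=\Gamma\Lambda\Gamma',\qquad S=GLG',
\]
where $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$ and $L=\diag(l_1,\dots,l_p)$ have nonincreasing entries and $\wt G=\Gamma'G$ has nonnegative diagonal. Choose $k\ge2$ blocks by
\[
0=m_0<m_1<\dots<m_k=p,\qquad p_t=m_t-m_{t-1},\qquad \nu_t=n-m_t .
\]
Our only assumption is $n>m_{k-1}$. In particular $p>n$ is allowed; the choice of null vectors of $S$ is then irrelevant. Partition $\wt B=\Lambda^{-1/2}\wt GL^{1/2}$ into blocks and put
\[
W_t=\wt B_{tt}\wt B_{tt}',\qquad \wt Z_{st}=\wt B_{st}\quad(s>t).
\]
Theorems 2 and 3 of Sheena and Takemura (2006) state the following. Fix $n\ge p$ and the partition, and let the $t$th block of $\Lambda$ be $\alpha_t\Xi_t$ with $\Xi_t$ fixed. As all $\alpha_{t+1}/\alpha_t\to0$, the collection $(W_t,\wt Z_{st})$ converges weakly to the product law
\begin{equation}\label{limit}
\bigotimes_{t=1}^kW_{p_t}(\nu_{t-1},I)\ \otimes\ \bigotimes_{s>t}N_{p_s\times p_t}(0,I\otimes I).
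\end{equation}

The columns of $\wt Z_{st}$ refer to individual sample eigenvectors. We remove the dependence on this choice of basis within a block. For $t<k$ let $O_t$ be the orthogonal polar factor of the almost surely nonsingular matrix $\wt G_{tt}L_t^{1/2}$, and put
\[
Z_{st}=\wt Z_{st}O_t' .
\]
If $p_t=1$, then $Z_{st}=\wt Z_{st}$. Let $\mathcal D$ be the total variation distance between the joint law of all the $W_t,Z_{st}$ and the law (\ref{limit}). For $1\le t<k$ define
\begin{equation}\label{Delta}
\Delta_t^2=\Bigl(\sum_{i>m_t}\lambda_i^2\Bigr)
\Bigl\{\sum_{j\le m_t}\lambda_j^{-2}+\frac1{\nu_t}\Bigl(\sum_{j\le m_t}\lambda_j^{-1}\Bigr)^2\Bigr\},
\qquad \rho_t=\psi_{\nu_t}(\Delta_t).
\end{equation}
Here $\psi_\nu(x)=1$ for $x\ge1$, while for $x<1$ we set $\psi_\nu(x)=x$ if $\nu\ge2$ and $\psi_1(x)=x\log(e/x)$. Our main result, Theorem \ref{main}, is
\[
\mathcal D\asymp\min\Bigl\{1,\ \Bigl(\sum_{t=1}^{k-1}\rho_t^2\Bigr)^{1/2}\Bigr\},
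\]
with constants that do not depend on $n$, $p$, $k$, the partition or $\Sigma$. It implies the limit theorem above in its original, unrotated form (Corollary \ref{old}).

Subsection 2.1 introduces global coordinates and an exact likelihood ratio. Subsection 2.2 treats one dividing point, and Subsection 2.3 proves the main result. Section 3 gives applications. The proofs of the four lemmas are in the Appendix.

We use the following notation. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The norm $\|\cdot\|$ is the Frobenius norm, and symmetric matrices are ordered by positive semidefiniteness. A standard normal matrix has independent $N(0,1)$ entries. For a diagonal matrix, $\Lambda_t$ is the $t$th block, and $\Lambda_{>t}$, $\Lambda_{\ge t}$, $\Lambda_{<t}$, $\Lambda_{\le t}$ collect the indicated blocks. We write $[i]$ for the block containing $i$. For probability laws put
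\[
d(P,Q)=\sup_{\mathcal E}|P(\mathcal E)-Q(\mathcal E)|,\qquad h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2 .
\]
Then $d^2\le h^2\le2d$, and $h^2$ is at most the Kullback--Leibler divergence. Suppose $P,Q$ are laws of a pair $(x,y)$, with $x$-marginals $P^x,Q^x$. Comparing both with the law $P^x(dx)Q(dy\mid x)$ gives
\begin{equation}\label{cond}
d(P,Q)-d(P^x,Q^x)\le E_P\,d\bigl(P(\cdot\mid x),Q(\cdot\mid x)\bigr)\le2d(P,Q).
\end{equation}

\section{Error of the Asymptotic Distribution}

\subsection{Global Coordinates}

Write $\Gamma'S\Gamma=\Lambda^{1/2}YY'\Lambda^{1/2}$, where $Y$ is a $p\times n$ standard normal matrix. The matrix $Y'\Lambda Y$ has the same nonzero eigenvalues as $S$, and they are almost surely distinct. Split its $n$ eigenvalues, in decreasing order, into groups of sizes $p_1,\dots,p_{k-1},\nu_{k-1}$. Given $Y$, choose independently for each group a uniformly distributed orthonormal basis $V_t$ of its invariant subspace. Put
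\[
B=Y(V_1,\dots,V_k),\qquad a_t=(B_{tt}',\dots,B_{kt}')' .
\]
Let $P$ be the law of $(a_1,\dots,a_k)$. Define $Q=Q_1\otimes\dots\otimes Q_k$ as follows. Under $Q_t$, $t<k$, the block $B_{tt}$ has density proportional to $|\det B_{tt}|^{\nu_t}e^{-\|B_{tt}\|^2/2}$, so that $B_{tt}B_{tt}'\sim W_{p_t}(\nu_{t-1},I)$, and the rest of $a_t$ is an independent standard normal matrix. Under $Q_k$ the matrix $a_k$ is standard normal.

By the singular value decomposition, $W_t=B_{tt}B_{tt}'$, and $Z_{st}$ is $B_{st}$ times the transposed polar factor of $\Lambda_t^{1/2}B_{tt}$. This map sends $Q$ to (\ref{limit}). It determines each $a_t$ up to an orthogonal factor on the right, and both $P$ and $Q$ are invariant under these factors. Hence
\[
\mathcal D=d(P,Q).
\]

For two blocks we need nondiagonal matrices as well. Let $1\le m<\min(n,p)$, $\nu=n-m$ and $N=\diag(N_1,N_2)>0$, where $N_1$ is $m\times m$. Carry out the construction with $N$ in place of $\Lambda$, and write
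\[
B=\begin{pmatrix}A&U\\Z&X\end{pmatrix},\qquad H=A'N_1A .
\]
Let $\mu_N$ be the law of $(A,Z,X)$. Let $\mu_0$ be the two-block case of $Q$: the three matrices are independent, $Z$ and $X$ are standard normal, and $A$ has density $\pi(A)\propto|\det A|^\nu e^{-\|A\|^2/2}$.

\begin{lem}\label{density}
Almost surely $A$ is nonsingular and $U=-N_1^{-1}(A')^{-1}Z'N_2X$. With this $U$, let $l_1,\dots,l_m$ be the eigenvalues of $L^{(1)}=H+Z'N_2Z$, and let $l_{m+1},\dots,l_n$ be those of $L^{(2)}=U'N_1U+X'N_2X$. Then
\[
\frac{d\mu_N}{d\mu_0}=e^{-\|U\|^2/2}\,(\det H)^{-\nu}\prod_{j\le m<i\le n}(l_j-l_i)_+ .
\]
\end{lem}

\subsection{Two-block Partition}

In this subsection expectations are taken under $\mu_0$. Put
\[
\Delta(N)^2=\|N_2\|^2\{\|N_1^{-1}\|^2+\nu^{-1}(\tr N_1^{-1})^2\},\qquad\rho=\psi_\nu(\Delta(N)),
\]
and let $\epsilon=\rho^2$ if $\nu\ge4$ and $\epsilon=\rho$ if $\nu\le3$. The random counterparts of $\Delta(N)$ are $\sigma_1$ and $\sigma$, given by
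\[
\tau=\tr H^{-1},\qquad\sigma_1=\nu\|N_2\|\,\|H^{-1}\|,\qquad\sigma^2=\sigma_1^2+\nu\|N_2\|^2\tau^2 .
\]

\begin{lem}\label{moments}
{\rm(a)} $c\rho\le E\min(1,\sigma_1)\le E\min(1,\sigma)\le C\rho$ and $E\min(1,\sigma^2)\le C\epsilon$.

{\rm(b)} For a fixed $m\times(p-m)$ matrix $J$, the total variation distance between the laws of $(A+JZ,Z)$ and $(A,Z)$ under $\mu_0$ is at most $C\sqrt n\,\|J\|$.
\end{lem}

Call $q=\sum\gamma_i(\xi_i^2-1)$, with independent $N(0,1)$ variables $\xi_i$, a \emph{centered form of size} $\gamma=(\sum\gamma_i^2)^{1/2}$. There is an absolute $c_0\in(0,1)$ such that
\begin{equation}\label{form}
\Pr(q\le-c_0\gamma)\ge c_0,\qquad\text{and}\qquad 1\le Ee^q\le e^{2\gamma^2}\ \text{ if }\gamma\le1/4 .
\end{equation}
Indeed $Eq^2=2\gamma^2$ and $Eq^4\le60\gamma^4$, so H\"older's inequality gives $Eq_-=E|q|/2\ge c\gamma$, and the Paley--Zygmund inequality applies to $q_-$. The second assertion follows from $0\le-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le1/4$. In particular $E(1-e^q)_+\ge c\min(1,\gamma)$.

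Given $A$, the variables
\[
\Phi=\nu\tr(H^{-1}Z'N_2Z)-\tau\tr(X'N_2X),\qquad
\Phi_1=\nu\tr(H^{-1}Z'N_2Z)-\nu\tau\tr N_2
\]
are centered forms of sizes $\sigma$ and $\sigma_1$. Define a corrected approximation $\mu_N^*$ by
\[
\frac{d\mu_N^*}{d\mu_0}=\begin{cases}e^\Phi/E[e^\Phi\mid A],&\sigma\le1/8,\\1,&\sigma>1/8.\end{cases}
\]
Under $\mu_N^*$ the matrix $A$ still has density $\pi$. Given $A$, the matrices $Z$ and $X$ are independent and normal with mean zero.

\begin{theorem}\label{two}\
\begin{enumerate}
\item $d\mu_N/d\mu_0\le e^\Phi$.
\item $d(\mu_N,\mu_N^*)\le C\epsilon$.
\item $c\rho\le d(\mu_N,\mu_0)\le C\rho$ and $h^2(\mu_N,\mu_0)\le C\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Where the density in Lemma \ref{density} is positive, $K=H^{-1/2}(L^{(1)}-l_iI)H^{-1/2}$ is positive definite for each $i>m$. From $\log\det K\le\tr(K-I)$,
\[
\log\frac{\prod_{j\le m}(l_j-l_i)}{\det H}\le\tr(H^{-1}Z'N_2Z)-\tau l_i .
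\]
Sum over $i$ and use $\sum_{i>m}l_i\ge\tr(X'N_2X)$.

2. We first show
\begin{equation}\label{apriori}
\mu_N(\sigma>1/8)\le C\epsilon .
\end{equation}
Rotate $Y$ on the right, using uniform bases of the span of its first $m$ rows and of the complement. This gives $Y_0=\left(\begin{smallmatrix}A_0&0\\Z_0&X_0\end{smallmatrix}\right)$ with $(A_0,Z_0,X_0)\sim\mu_0$. Write $H_0,\sigma_0$ for the values of $H,\sigma$ at $A_0$. The diagonal blocks of $Y_0'NY_0-(\tr N_2)I$ are $H_0+R_1$ and $R_2$, where
\[
R_1=Z_0'N_2Z_0-(\tr N_2)I,\qquad R_2=X_0'N_2X_0-(\tr N_2)I .
\]
Their conditional second moments satisfy
\begin{align*}
E[\|H_0^{-1/2}R_1H_0^{-1/2}\|^2\mid A_0]&=\|N_2\|^2\{(\tr H_0^{-1})^2+\|H_0^{-1}\|^2\}\le\sigma_0^2,\\
E[\|H_0^{-1}\|^2\|R_2\|^2\mid A_0]&=\nu(\nu+1)\|N_2\|^2\|H_0^{-1}\|^2\le2\sigma_0^2 .
\end{align*}
Outside an event of probability at most $E\min(1,12\sigma_0^2)\le C\epsilon$, both integrands are less than $1/4$. Then $H_0+R_1>bI$ and $R_2<bI$, where $2b$ is the least eigenvalue of $H_0$.

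In this case the leading eigenspace turns by less than $\pi/4$. This is a known consequence of the $\tan2\theta$ theorem of Davis and Kahan (1970), and it can be seen directly. Put $F=Y_0'NY_0-(\tr N_2+b)I$ and $I_\pm=\diag(I_m,-I_\nu)$. By the min-max principle $F$ has exactly $m$ positive eigenvalues. Write $FV_1=V_1\Theta$ for their orthonormal eigenvectors, with $\Theta>0$. Since $FI_\pm+I_\pm F=2\diag(F_{11},-F_{22})>0$, the matrix $K=V_1'I_\pm V_1$ satisfies $\Theta K+K\Theta>0$. Testing on eigenvectors of $K$ gives $K>0$. But $K=2V_{11}'V_{11}-I$, where $V_{11}$ is the top square block of $V_1$. Hence $AA'=A_0V_{11}V_{11}'A_0'\ge A_0A_0'/2$, and so $\sigma\le2\sigma_0$. Since $\Pr(\sigma_0>1/16)\le C\epsilon$, (\ref{apriori}) follows.

The distance $d(\mu_N,\mu_N^*)$ is the integral of the positive part of the difference of the densities. By part 1, (\ref{form}) and Lemma \ref{moments},
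\[
d(\mu_N,\mu_N^*)\le\mu_N(\sigma>1/8)+E[e^{2\sigma^2}-1;\ \sigma\le1/8]\le C\epsilon .
\]

3. Given $A$ with $\sigma\le1/8$, the variance of $d\mu_N^*/d\mu_0$ is at most $e^{8\sigma^2}-1\le C\sigma^2$. Thus $d(\mu_N^*,\mu_0)\le C\rho$ and $h^2(\mu_N^*,\mu_0)\le C\epsilon$, and part 2 gives the upper bounds. By part 1,
\[
d(\mu_N,\mu_0)\ge E(1-e^\Phi)_+\ge cE\min(1,\sigma)\ge c\rho .\qedhere
\]
\end{proof}

\subsection{Main Results for Multi-block Partition}

Two difficulties arise with many blocks. After the first blocks are removed, the remaining matrix is not exactly Wishart and is not diagonalized in the original metric. Also, adding the errors of the successive steps would give $\sum\rho_t$, which can be too large by a factor of order $\sqrt k$, and it would give no lower bound. The next two lemmas deal with these points.

Let $P_t$ and $P_{\ge t}$ be the conditional laws under $P$ of $a_t$ and of $(a_t,\dots,a_k)$, given $a_1,\dots,a_{t-1}$. Put $Q_{\ge t}=Q_t\otimes\dots\otimes Q_k$ and $\rho_0=\rho_k=0$.

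\begin{lem}\label{step}
For $1\le t\le k$ we have $P_t\ll Q_t$ almost surely, and
\begin{align}
E_P\,d(P_t,Q_t)&\le C(\rho_{t-1}+\rho_t),\label{sa}\\
E_P\,d(P_{\ge t},Q_{\ge t})&\ge c\rho_t-C\rho_{t-1}.\label{sb}
\end{align}
If $t<k$ and $\nu_t\ge4$, then also
\begin{align}
E_P\,h^2(P_t,Q_t)&\le C(\rho_{t-1}^2+\rho_t^2),\label{sc}\\
E_P\,d(P_t,Q_t)&\ge c\rho_t-C(\rho_{t-1}^2+\rho_t^2).\label{sd}
\end{align}
\end{lem}

The squares in (\ref{sd}) show that the errors from neighboring dividing points cannot cancel to first order.

\begin{lem}\label{chain}
Let $P$ be any law of a sequence $(a_1,\dots,a_u)$, with conditional laws $P_t\ll Q_t$, and let $Q=Q_1\otimes\dots\otimes Q_u$. Put
\[
\mathsf h^2=\sum_{t=1}^uE_P\,h^2(P_t,Q_t),\qquad\mathsf v^2=\sum_{t=1}^u\{E_P\,d(P_t,Q_t)\}^2 .
\]
Then $d(P,Q)\le2\mathsf h$ and $\mathsf v\le2\mathsf h^2+C\{\mathsf h\,d(P,Q)\}^{1/2}$.
\end{lem}

Up to its constant, the first inequality is the Hellinger process bound of Kabanov, Liptser and Shiryaev (1986). The Appendix proves both inequalities.

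\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for every $p$, every $\Sigma>0$, every partition into $k\ge2$ blocks and every $n>m_{k-1}$,
\[
c\min\Bigl\{1,\Bigl(\sum_{t=1}^{k-1}\rho_t^2\Bigr)^{1/2}\Bigr\}\le\mathcal D\le C\Bigl(\sum_{t=1}^{k-1}\rho_t^2\Bigr)^{1/2}.
\]
In particular, along any sequence of such models, $\mathcal D\to0$ if and only if $\sum_t\Delta_t^2\to0$.
\end{theorem}

\begin{proof}
Put $r_u=(\sum_{t\le u}\rho_t^2)^{1/2}$ and $u_0=\max(k-4,0)$. For $1\le t\le u_0$ we have $\nu_t\ge\nu_{k-1}+3\ge4$. Apply Lemma \ref{chain} to $(a_1,\dots,a_u)$ with $u\le u_0$. By (\ref{sc}) and (\ref{sd}),
\begin{equation}\label{hv}
\mathsf h\le Cr_u,\qquad\mathsf v\ge cr_u-Cr_u^2 .
\end{equation}
With $u=u_0$, the two laws of $(a_1,\dots,a_{u_0})$ are therefore within $Cr_{u_0}$. At most four columns remain. Adding them one at a time by (\ref{cond}) and (\ref{sa}) gives $\mathcal D\le Cr_{k-1}$.

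For the lower bound, Lemma \ref{chain} and (\ref{hv}) give $cr_u\le Cr_u^2+C(r_u\mathcal D)^{1/2}$. Hence there is an absolute $c_1>0$ such that
\begin{equation}\label{small}
r_u\le C\mathcal D\qquad\text{whenever }u\le u_0\text{ and }r_u\le c_1 .
\end{equation}
By (\ref{cond}) and (\ref{sb}), $\rho_t\le C(\mathcal D+\rho_{t-1})$, and so
\begin{equation}\label{next}
r_t\le C(\mathcal D+r_{t-1}),\qquad1\le t<k .
\end{equation}
Take the largest $u\le u_0$ with $r_u\le c_1$; it exists because $r_0=0$. If $u<u_0$, then (\ref{small}) and (\ref{next}) give $c_1<r_{u+1}\le C\mathcal D$. If $u=u_0$, then (\ref{small}) and at most three uses of (\ref{next}) give $r_{k-1}\le C\mathcal D$. This proves the lower bound. The last assertion holds because at most one $\nu_t$, $t<k$, equals one.
\end{proof}

The rate has a simpler form when the leading blocks use at most half of the degrees of freedom.

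\begin{cor}\label{HS}
If $n\ge\max(3,2m_{k-1})$, then
\[
\mathcal D\asymp\min(1,\Delta_*),\qquad\Delta_*^2=\sum_{[j]<[i]}(\lambda_i/\lambda_j)^2 .
\]
\end{cor}

\begin{proof}
Here $\nu_t\ge\max(2,m_t)$ for $t<k$. By the Cauchy--Schwarz inequality, $\Delta_t^2\asymp\|\Lambda_{>t}\|^2\|\Lambda_{\le t}^{-1}\|^2$. Also $\Delta_*^2=\sum_t\|\Lambda_{>t}\|^2\|\Lambda_t^{-1}\|^2$ and
\[
\|\Lambda_{<t}^{-1}\|^2\le\|\Lambda_{<t}^{-1}\|^2\|\Lambda_t\|^2\|\Lambda_t^{-1}\|^2\le\Delta_*^2\|\Lambda_t^{-1}\|^2 .
\]
Thus $\Delta_*^2\le\sum_t\Delta_t^2\le C\Delta_*^2(1+\Delta_*^2)$, and Theorem \ref{main} applies.
\end{proof}

\begin{cor}[Sheena and Takemura (2006)]\label{old}
Fix $n\ge p$, the partition and $\Xi_t=\Lambda_t/\alpha_t$. As $\max_t\alpha_{t+1}/\alpha_t\to0$, the collection $(W_t,\wt Z_{st})$ converges weakly to (\ref{limit}).
\end{cor}

\begin{proof}
Every $\Delta_t$ tends to zero, so $(W_t,Z_{st})$ converges to (\ref{limit}) in total variation. Put $\wt W_t=\Xi_t^{1/2}W_t\Xi_t^{1/2}=\wt G_{tt}(L_t/\alpha_t)\wt G_{tt}'$. Then $\alpha_tL_t^{-1}=\wt G_{tt}'\wt W_t^{-1}\wt G_{tt}$ is bounded in probability. Hence $\wt G_{st}=\Lambda_s^{1/2}\wt Z_{st}L_t^{-1/2}=o_p(1)$ for $s>t$. An orthogonal block triangular matrix is block diagonal, so $\wt G_{tt}=F_t+o_p(1)$ with $F_t$ orthogonal. It follows that $\wt W_t=F_t(L_t/\alpha_t)F_t'+o_p(1)$ and $O_t=F_t+o_p(1)$.

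Let $G(W)$ be the matrix of ordered eigenvectors of $W$ with positive diagonal. It is well defined and continuous near almost every $W$. Therefore $O_t=G(\wt W_t)+o_p(1)$ and $\wt Z_{st}=Z_{st}G(\wt W_t)+o_p(1)$. Multiplying the $Z_{st}$ on the right by an orthogonal function of $W_t$ preserves (\ref{limit}), which completes the proof.
\end{proof}

The original multi-block proof takes iterated limits and omits the argument for their uniformity. Theorem \ref{main} gives the joint limit directly.

\section{Application to Principal Component Analysis}

\subsection{Required Amount of Dispersion}

Consider first the total dispersion $k=p$, where no rotation $O_t$ is involved. For every $n>p$,
\[
\mathcal D\asymp\min\Bigl\{1,\Bigl(\sum_{i=1}^{p-1}(\lambda_{i+1}/\lambda_i)^2\Bigr)^{1/2}\Bigr\}.
\]
To see this, note that $\Delta_t\ge\lambda_{t+1}/\lambda_t$. If all these ratios are at most $1/2$, geometric series give $\Delta_t\le C\lambda_{t+1}/\lambda_t$. Otherwise both sides have order one. For a geometric spectrum $\lambda_i=r^i$, the approximation is thus valid exactly when $r=o(p^{-1/2})$, whether $n=p+1$ or $n$ is arbitrarily large.

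Next take the factor model with $\lambda_1=\dots=\lambda_m=\alpha$ and $\lambda_{m+1}=\dots=\lambda_p=\beta$. For $n\ge m+2$,
\[
\mathcal D\asymp\min\Bigl\{1,\ \frac\beta\alpha\sqrt{\frac{m(p-m)n}{n-m}}\Bigr\}.
\]
For fixed $m$ the exact condition is $\alpha/\beta\gg\sqrt p$. This includes the range $\sqrt p\ll\alpha/\beta\ll p/n$, in which the sample eigenvectors are strongly inconsistent (Jung and Marron (2009), Shen, Shen and Marron (2016)). So the law (\ref{limit}) can be accurate even when $\wt G$ is far from block diagonal. When $n=m+1$, a logarithmic factor appears and cannot be removed.

\subsection{Confidence Regions for the Eigenspaces}

Suppose $\Sigma=\sum_s\alpha_s\Pi_s$, with unknown $\alpha_1>\dots>\alpha_k$ and unknown eigenprojections $\Pi_s$ of known ranks $p_s$. Let $g_j$ be the columns of $G$, put $S_t=\sum_{[j]=t}l_jg_jg_j'$, and define
\[
\mathcal F_s(\Pi)=\frac{\nu_{s-1}}{m_{s-1}}\,\frac{\tr\Pi(S_1+\dots+S_{s-1})}{\tr\Pi S_s},\qquad s=2,\dots,k .
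\]
At the true projections, $\tr\Pi_sS_t=\alpha_s\|Z_{st}\|^2$ for $t<s$, and $\tr\Pi_sS_s=\alpha_s\tr W_s$. Under (\ref{limit}) the $\mathcal F_s(\Pi_s)$ are therefore independent $F$ variables with $p_sm_{s-1}$ and $p_s\nu_{s-1}$ degrees of freedom. Let $f_s$ be their $\gamma_s$-quantiles. By Theorem \ref{main}, the region
\[
\{(\Pi_1,\dots,\Pi_k):\ \mathcal F_s(\Pi_s)\le f_s,\ s=2,\dots,k\}
\]
has coverage probability within $C(\sum_t\rho_t^2)^{1/2}$ of $\prod_s\gamma_s$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{density}}

Let $\mathcal M$ be the set of $p\times n$ matrices $B=(B_1,B_2)$ such that $B_1$ is $p\times m$ of rank $m$ and
\[
F(B):=B_1'NB_2=A'N_1U+Z'N_2X=0 .
\]
It is a vector bundle over the set of such $B_1$, of total dimension $pn-m\nu$. Its subset $\{\det A=0\}$ is null. On the complement, $(A,Z,X)$ are coordinates and $U$ is given by the stated formula.

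Almost every $m$-dimensional subspace of $\mathbb R^n$ is the column space of $(I_m,\omega')'$ for a unique $\nu\times m$ matrix $\omega$. Let $V(\omega)$ be a smooth orthogonal matrix function whose first $m$ columns span that subspace. Restrict $B\in\mathcal M$ by $\min_{j\le m}l_j>\max_{i>m}l_i$. Then $(B,\omega)\mapsto Y=BV(\omega)'$ is a smooth bijection onto a set of full measure, because the leading eigenspace of $Y'NY$ is almost surely unique and is uniformly distributed. The map sends null sets to null sets, so $A$ is almost surely nonsingular.

We have $(dY)V=dB+B\Omega$, where $\Omega=(dV')V$ is skew-symmetric. Apply to this the linear map that records the blocks in the positions of $A,Z,X$, together with the derivative of $F$ at $B$. This linear map has determinant $\pm\det(N_1A)^\nu$. The derivative of $F$ is zero in the direction $dB$. In the direction $B\Omega$ it equals
\[
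L^{(1)}\Omega_{12}-\Omega_{12}L^{(2)},
\]
which has determinant $\prod_{j\le m<i}(l_j-l_i)$ as a linear function of $\Omega_{12}$. The resulting Jacobian matrix is block triangular. So the Jacobian of $(A,Z,X,\omega)\mapsto Y$ is
\[
w(\omega)\,|\det(N_1A)|^{-\nu}\prod_{j\le m<i}(l_j-l_i),
\]
where $w(\omega)$, the Jacobian of $d\omega\mapsto\Omega_{12}$, does not involve $B$ or $N$. Integrating over $\omega$, the density of $(A,Z,X)$ is
\[
c_{n,p,m}\,e^{-\|B\|^2/2}\,|\det(N_1A)|^{-\nu}\prod_{j\le m<i}(l_j-l_i)_+ .
\]
It is invariant under rotations within the two block columns, so the random choice of bases does not alter it.

For $N_2=0$ the same calculation applies with $\mathcal M=\{U=0,\ \det A\ne0\}$ and the same constant. The product then equals $(\det H)^\nu$, and the density is that of $\mu_0$. Dividing the two densities proves the lemma.

\subsection{Proof of Lemma \ref{moments}}

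Put $K=(AA')^{-1}$. We use two standard facts (Muirhead (1982), Section 3.2). For fixed $\zeta\ne0$, $\|\zeta\|^2/\zeta'K\zeta\sim\chi^2_{\nu+1}$. The inverse of a $2\times2$ principal submatrix of $K$ has law $W_2(\nu+2,I)$. With Bartlett's decomposition these give
\begin{equation}\label{entries}
K_{jj}\overset d=\frac1y,\qquad K_{ij}^2\overset d=\frac{\xi^2}{xy^2}\quad(i\ne j),
\end{equation}
where $\xi\sim N(0,1)$, $x\sim\chi^2_{\nu+2}$ and $y\sim\chi^2_{\nu+1}$ are independent.

We also need a tail bound. For $\nu\le3$ and $\Theta\ge0$ with $\tr\Theta=1$,
\begin{equation}\label{tail}
\Pr(\tr\Theta K>z)\le Cz^{-(\nu+1)/2}.
\end{equation}
To prove it, take an independent $\zeta\sim N(0,\Theta)$. Given $K$, the Paley--Zygmund inequality shows that $\zeta'K\zeta\ge\frac12\tr\Theta K$ with probability at least $1/12$. The left side of (\ref{tail}) is thus at most $12\Pr(y<2\|\zeta\|^2/z)\le Cz^{-(\nu+1)/2}E\|\zeta\|^{\nu+1}$, and $E\|\zeta\|^4\le3$.

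(a) By orthogonal invariance assume $\|N_2\|N_1^{-1}=\diag(w_1,\dots,w_m)$. Writing $\Delta=\Delta(N)$, we have
\[
\Delta^2=\sum w_j^2+\frac1\nu\Bigl(\sum w_j\Bigr)^2,\qquad
\sigma_1^2=\nu^2\sum_{i,j}w_iw_jK_{ij}^2,\qquad
\sigma^2=\sigma_1^2+\nu\Bigl(\sum w_jK_{jj}\Bigr)^2 .
\]
If $\nu\ge4$, (\ref{entries}) gives $EK_{jj}^2=\nu EK_{ij}^2=1/\{(\nu-1)(\nu-3)\}$ for $i\ne j$. Hence $E\sigma^2\le C\Delta^2$, which yields both upper bounds. If $\nu\le3$, then $\sigma\le C\sum w_jK_{jj}$, and (\ref{tail}) gives $\Pr(\sigma>z)\le C(\Delta/z)^{(\nu+1)/2}$. Truncating this bound at one and integrating over $0<z<1$, we get $E\min(1,\sigma^2)\le E\min(1,\sigma)\le C\rho$.

For the lower bound put $\Delta_\circ^2=\sum w_j^2+\nu^{-1}\sum_{i\ne j}w_iw_j\ge\Delta^2/2$. Then $\sigma_1^2/\Delta_\circ^2$ is a convex combination of the variables $\nu^2K_{jj}^2$ and $\nu^3K_{ij}^2$, $i\ne j$. The function $z\mapsto\min(1,\sqrt z)$ is concave, and $\Pr(\nu\xi^2/x\ge1/9)\ge c$. Thus (\ref{entries}) gives
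\[
E\min(1,\sigma_1)\ge cE\min(1,\Delta\nu/y).
\]
Since $\Pr(y\le4\nu)\ge1/2$, this is at least $c\min(1,\Delta)$. If $\nu=1$, the density of $y$ is bounded below on $(0,1)$, and $\int_0^1\min(1,\Delta/y)\,dy=\psi_1(\Delta)$.

(b) The density $\pi$ is locally Lipschitz, with gradient $\{\nu(A')^{-1}-A\}\pi(A)$ almost everywhere. Given $Z$, translation by $JZ$ therefore changes it in $L^1$ by at most $\int|\tr\{(\nu A^{-1}-A')JZ\}|\,\pi(A)\,dA$. Averaging over $Z$ bounds the distance by
\[
E\|(\nu A^{-1}-A')J\|\le\nu E(\tr J'KJ)^{1/2}+\sqrt n\,\|J\| .
\]
The first term is at most $C\sqrt\nu\,\|J\|$. This follows from $EK=I/(\nu-1)$ if $\nu\ge2$, and from (\ref{tail}) if $\nu=1$.

\subsection{Proof of Lemma \ref{step}}

Let $\epsilon_t=\rho_t^2$ if $\nu_t\ge4$ and $\epsilon_t=\rho_t$ otherwise.

\medskip\noindent\emph{Step 1: the conditional law.}
Let $t\ge2$ and $\bar\nu=\nu_{t-1}$. Carry out the two-block construction for $\Lambda$ at the dividing point $m_{t-1}$. Denote its variables by $\bar A,\bar Z,\bar X,\bar H,\bar\tau,\bar\sigma$, and the laws $\mu_\Lambda,\mu_\Lambda^*$ by $\bar\mu,\bar\mu^*$. By the formula for $U$ in Lemma \ref{density}, the matrix $L^{(2)}$ equals $\bar X'M\bar X$, where
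\[
M=\Lambda_{\ge t}+\Lambda_{\ge t}\bar Z\bar H^{-1}\bar Z'\Lambda_{\ge t}.
\]
The multi-block matrix $B$ can be generated by refining the two block columns separately. Thus $(a_t,\dots,a_k)$ is the block lower triangular part of $\bar X\bar V$, where $\bar V$ consists of uniform bases of the successive invariant subspaces of $\bar X'M\bar X$.

The earlier columns $a_1,\dots,a_{t-1}$ are a randomized function of $(\bar A,\bar Z)$ alone. Conversely, they determine the blocks above them by repeated use of the formula for $U$. So they determine $(\bar A,\bar Z)$ up to an orthogonal factor on the right, which affects neither $M$ nor the conditional law of $\bar X$. We may therefore compute $P_t$ and $P_{\ge t}$ by conditioning on $(\bar A,\bar Z)$.

For $t=k$ we may take $a_k=\bar X$. The assertions then follow from Lemma \ref{density}, Theorem \ref{two} and (\ref{cond}). From now on $t<k$ and $\nu=\nu_t$. The case $t=1$ is included by taking $\bar X=Y$, $\bar\nu=n$, $M=\Lambda$ and $\bar\tau=\bar\sigma=\Delta_0=0$; the variables $\eta_i$ below then vanish.

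Split $M$ after its first $p_t$ rows and columns, and put
\[
J=M_{11}^{-1}M_{12},\qquad T=\begin{pmatrix}I&J\\0&I\end{pmatrix},\qquad M_{22\cdot1}=M_{22}-M_{21}J .
\]
Then $M=T'\diag(M_{11},M_{22\cdot1})T$. By Lemma \ref{density}, $T\bar X$ has a conditional density. The same lemma, applied to $\diag(M_{11},M_{22\cdot1})$, shows that $Ta_t$ has one too. Hence $P_t\ll Q_t$. If $\Delta_{t-1}>1$, then $\rho_{t-1}=1$ and the four inequalities are trivial. So assume $\Delta_{t-1}\le1$.

Let $P_t^*$ and $P_{\ge t}^*$ be the conditional laws produced by the same recipe from $\bar\mu^*$, and let $E^*$ be expectation under $\bar\mu^*$. By Theorem \ref{two}, (\ref{cond}) and $h^2\le2d$,
\begin{equation}\label{replace}
\begin{split}
|E_P\,d(P_t,Q_t)-E^*d(P_t^*,Q_t)|&\le C\epsilon_{t-1},\\
E_P\,h^2(P_t,Q_t)&\le2E^*h^2(P_t^*,Q_t)+C\epsilon_{t-1}.
\end{split}
\end{equation}
The first line also holds for $P_{\ge t}$, $P_{\ge t}^*$ and $Q_{\ge t}$.

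\medskip\noindent\emph{Step 2: the size of $M-\Lambda_{\ge t}$.}
Put $\kappa=\|\Lambda_{>t}\|$, $\theta=\kappa/\|\Lambda_{\ge t}\|$ and
\[
\delta=\kappa\{\|\Lambda_t^{-1}\|^2+\nu^{-1}(\tr\Lambda_t^{-1})^2\}^{1/2}\le\Delta_t .
\]
Since $\|\Lambda_t\|\,\|\Lambda_t^{-1}\|\ge p_t$, we have $\theta\le\min(1,\delta/p_t)\le\rho_t$. The braces in (\ref{Delta}) are a squared norm of the vector $(\lambda_j^{-1})$. The triangle inequality and $\bar\nu/\nu\le2p_t$ give
\begin{equation}\label{local}
\Delta_t\le\delta+\theta(\bar\nu/\nu)^{1/2}\Delta_{t-1}\le3\delta .
\end{equation}

Work under $\bar\mu^*$, given $\bar A$ with $\bar\sigma\le1/8$. The rows $z_i'$ of $\bar Z$, $i>m_{t-1}$, are independent centered normal vectors with covariances $(I-2\bar\nu\lambda_i\bar H^{-1})^{-1}\le2I$. Independently, $\bar X$ is $D$ times a standard normal matrix, where
\[
D=\diag(D_1,D_2)=(I+2\bar\tau\Lambda_{\ge t})^{-1/2},\qquad\tfrac45I\le D^2\le I,
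\]
and $D_1$ is $p_t\times p_t$. Define
\[
\eta_1=\|\Lambda_t^{-1/2}M_{11}\Lambda_t^{-1/2}-I\|,\quad
\eta_2=\frac{\sqrt{\bar\nu}}\kappa\tr(M_{22}-\Lambda_{>t}),\quad
\eta_3^2=\bar\nu(\|J\|^2+\bar\tau^2\kappa^2).
\]
The conditional second moment of $z_i'\bar H^{-1}z_j$ is at most $12\bar\tau^2$ if $i=j$, and at most $4\|\bar H^{-1}\|^2$ otherwise. Since $(\tr\Lambda_t)^2\le\bar\nu\|\Lambda_t\|^2$,
\begin{align*}
E^*[\eta_1^2\mid\bar A]&\le12\bar\tau^2\|\Lambda_t\|^2+4(\tr\Lambda_t)^2\|\bar H^{-1}\|^2\le12\bar\sigma^2,\\
E^*[\eta_2^2\mid\bar A]&\le12\bar\nu\kappa^2\bar\tau^2\le12\bar\sigma^2 .
\end{align*}
Let $\bar Z_1$ be the first $p_t$ rows of $\bar Z$ and $\bar Z_2$ the others. Then
\[
J=(I+\bar Z_1\bar H^{-1}\bar Z_1'\Lambda_t)^{-1}\bar Z_1\bar H^{-1}\bar Z_2'\Lambda_{>t}
=\bar Z_1(\bar H+\bar Z_1'\Lambda_t\bar Z_1)^{-1}\bar Z_2'\Lambda_{>t}.
\]
For $[i]=t<[j]$, the rank-one inversion formula gives
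\[
J_{ij}=\frac{\lambda_jz_i'H_{(i)}^{-1}z_j}{1+\lambda_iz_i'H_{(i)}^{-1}z_i},\qquad
H_{(i)}=\bar H+\sum_{[r]=t,\ r\ne i}\lambda_rz_rz_r'\ge\bar H .
\]
Since $H_{(i)}$ is independent of $z_i,z_j$, we get $E^*[J_{ij}^2\mid\bar A]\le4\lambda_j^2\|\bar H^{-1}\|^2$. As $p_t\le\bar\nu$, it follows that $E^*[\eta_3^2\mid\bar A]\le4\theta^2\bar\sigma^2$.

Let $\mathcal G=\{\bar\sigma\le1/8,\ \eta_1\le1,\ \eta_2\le c_0/2\}$. By these estimates, Markov's inequality and Lemma \ref{moments}(a),
\begin{equation}\label{good}
\begin{gathered}
\bar\mu^*(\mathcal G^c)+E^*[\bar\sigma^2;\mathcal G]\le C\epsilon_{t-1},\\
E^*[\bar\sigma;\mathcal G]\le C\rho_{t-1},\qquad E^*[\eta_3;\mathcal G]\le C\rho_{t-1}\rho_t .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 3: reduction to two blocks.}
Fix $(\bar A,\bar Z)\in\mathcal G$ and put
\[
\phi=\diag(D_1^{-1},I)\,T,\qquad N=\diag(D_1M_{11}D_1,\ M_{22\cdot1}),
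\]
so that $M=\phi'N\phi$. From $M\ge\Lambda_{\ge t}$ we get $\Lambda_{>t}\le M_{22\cdot1}\le M_{22}$. Hence
\begin{equation}\label{Nbounds}
\tfrac45\Lambda_t\le N_1\le2\Lambda_t,\qquad N_2\ge\Lambda_{>t},\qquad\tr(N_2-\Lambda_{>t})\le\frac{c_0\kappa}{2\sqrt{\bar\nu}} .
\end{equation}
We use Subsection 2.2 for this $N$, with $(m,n)=(p_t,\bar\nu)$. By (\ref{local}) and (\ref{Nbounds}), $\Delta(N)\asymp\Delta_t$. Since $\psi_\nu$ is nondecreasing and concave, $\rho\asymp\rho_t$ and $\epsilon\asymp\epsilon_t$.

The matrix $\phi\bar X$ is $\phi D=\left(\begin{smallmatrix}I&D_1^{-1}JD_2\\0&D_2\end{smallmatrix}\right)$ times a standard normal matrix. Put $g(x)=\log(1+x)-x/(1+x)\le x^2/2$. The Kullback--Leibler divergence of $\phi\bar X$ from a standard normal matrix is
\[
\frac{\bar\nu}2\Bigl\{\|D_1^{-1}JD_2\|^2+\sum_{i>m_t}g(2\bar\tau\lambda_i)\Bigr\}\le\eta_3^2 .
\]
So, at a total variation cost of at most $\eta_3$, we may take $\phi\bar X$ to be standard normal. Since $\bar X'M\bar X=(\phi\bar X)'N(\phi\bar X)$, we then have $\phi a_t=(A',Z')'$ with $(A,Z,X)\sim\mu_N$. Moreover $\phi$ does not change the rows after block $t$. Thus $(a_{t+1},\dots,a_k)$ is the block lower triangular part of the product of $X$ and an orthogonal matrix.

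Now let $a_t\sim Q_t$, and let $Q_t^\circ$ be the law of $\diag(D_1^{-1},I)a_t$. By Lemma \ref{moments}(b), the law of $\phi a_t$ is within $C\eta_3$ of $Q_t^\circ$. From the form of $\pi$, the divergence of $Q_t$ from $Q_t^\circ$ is $\frac{\bar\nu}2\sum_{[i]=t}g(2\bar\tau\lambda_i)\le\bar\sigma^2$. Let a hat denote the $(A,Z)$-marginal, so that $\wh\mu_0=Q_t$. We have shown
\begin{equation}\label{reduce}
\begin{gathered}
|d(P_t^*,Q_t)-d(\wh\mu_N,Q_t^\circ)|\le C\eta_3,\\
h(P_t^*,Q_t)\le h(\wh\mu_N,Q_t^\circ)+C\sqrt{\eta_3},\qquad h(\wh\mu_0,Q_t^\circ)\le\bar\sigma .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 4: proof of (\ref{sa}), (\ref{sc}) and (\ref{sd}).}
On $\mathcal G$, Theorem \ref{two} and (\ref{reduce}) give
\[
d(P_t^*,Q_t)\le C(\rho_t+\bar\sigma+\eta_3),\qquad h^2(P_t^*,Q_t)\le C(\epsilon_t+\bar\sigma^2+\eta_3).
\]
With (\ref{replace}) and (\ref{good}), these prove (\ref{sa}) and (\ref{sc}).

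Under $Q_t^\circ$ the matrix $Z$ is standard normal given $A$. Under $\mu_N^*$, when $\sigma\le1/8$, its conditional density with respect to that law is $e^{\Phi_1}/E_{\mu_0}[e^{\Phi_1}\mid A]\le e^{\Phi_1}$. By (\ref{cond}), (\ref{form}) and Lemma \ref{moments}(a),
\[
2d(\wh\mu_N^*,Q_t^\circ)\ge E_{\mu_0}[(1-e^{\Phi_1})_+;\ \sigma\le1/8]\ge c\rho_t-C\epsilon_t .
\]
Theorem \ref{two} and (\ref{reduce}) now give $d(P_t^*,Q_t)\ge c\rho_t-C\epsilon_t-C\eta_3$ on $\mathcal G$. With (\ref{replace}) and (\ref{good}), this proves (\ref{sd}).

\medskip\noindent\emph{Step 5: proof of (\ref{sb}).}
We need an event that detects the error whatever happens at the later dividing points. Stay on $\mathcal G$. Write $\phi a_t=(A',Z')'$, and put $\sigma_2^2=\sigma_1^2+\nu\kappa^2\tau^2$ and $\xi=\sum_{s>t}\tr(a_s'\Lambda_{\ge s}a_s)$. Consider
\[
\mathcal E=\{\nu\tr(H^{-1}Z'N_2Z)-\tau\xi\le-c_0\sigma_2/2\}.
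\]
Let $\mathcal E'$ be the event in $(A,Z,X)$ obtained by replacing $\xi$ with $\xi'=\tr(X'\Lambda_{>t}X)$.

In the representation of Step 3, $\xi$ omits some nonnegative terms of $\xi'$. Thus $\xi\le\xi'$, and
\[
P_{\ge t}^*(\mathcal E)\le\mu_N(\mathcal E')+\eta_3 .
\]
Under $Q_{\ge t}$, the squared row norms of the triangular array $(a_{t+1},\dots,a_k)$ are independent $\chi^2_\nu$ variables. So $\xi$ is independent of $a_t$ and has the law that $\xi'$ has under $\mu_0$. By Step 3,
\[
Q_{\ge t}(\mathcal E)\ge\mu_0(\mathcal E')-C\eta_3-\bar\sigma .
\]
Under $\mu_0$, given $A$, the left side of the inequality defining $\mathcal E'$ is a centered form of size $\sigma_2$ plus the constant $\nu\tau\tr(N_2-\Lambda_{>t})$. By (\ref{Nbounds}) this constant is at most $c_0\sigma_2/2$. Hence $\mu_0(\mathcal E'\mid A)\ge c_0$ by (\ref{form}). Also $\Phi\le-c_0\sigma_2/2$ on $\mathcal E'$, because $N_2\ge\Lambda_{>t}$. Part 1 of Theorem \ref{two} and Lemma \ref{moments}(a) yield
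\[
\mu_0(\mathcal E')-\mu_N(\mathcal E')\ge c_0E_{\mu_0}(1-e^{-c_0\sigma_2/2})\ge c\rho_t .
\]
Thus $d(P_{\ge t}^*,Q_{\ge t})\ge c\rho_t-C\eta_3-\bar\sigma$ on $\mathcal G$. With (\ref{replace}) and (\ref{good}), this proves (\ref{sb}).

\subsection{Proof of Lemma \ref{chain}}

Here $E$ is expectation under $Q$, and $E_t$ is integration over $a_t$ alone under $Q_t$. Write $h_t=h(P_t,Q_t)$ and $d_t=d(P_t,Q_t)$, and put
\[
y_t=(dP_t/dQ_t)^{1/2},\quad x_t=y_1\cdots y_t,\quad e_t=y_t-E_ty_t,\quad R_t=\sum_{s\le t}x_{s-1}e_s ,
\]
with $x_0=1$. Then $x_t^2$ is the likelihood ratio of $(a_1,\dots,a_t)$. Also $E_ty_t=1-h_t^2/2$ and $E_te_t^2\le h_t^2$. So $R_t$ is a martingale with
\[
x_t-1\le R_t,\qquad ER_t^2\le\sum_sE[x_{s-1}^2h_s^2]=\mathsf h^2 .
\]
The Cauchy--Schwarz inequality gives $d(P,Q)=E[(x_u-1)_+(x_u+1)]\le2\mathsf h$. In the other direction,
\begin{equation}\label{L1}
d(P,Q)=E(1-x_u^2)_+\ge E(1-x_u)_+\ge E(R_u)_-=\tfrac12E|R_u| .
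\end{equation}

Let $f_t=E_t|e_t|\le h_t$. From $|y^2-1|\le2|y-1|+(y-1)^2$ we get $d_t\le f_t+h_t^2$. Therefore
\[
E[x_{t-1}f_t]=E_Pf_t-E[(x_{t-1}-1)x_{t-1}f_t]\ge E_Pd_t-E_Ph_t^2-\mathsf h(E_Ph_t^2)^{1/2}.
\]
We may assume $\mathsf v>0$. Put $w_t=E_Pd_t/\mathsf v$ and $\Psi=\sum_tw_t(\sgn e_t-E_t\sgn e_t)$. Since $\sum w_t^2=1$, the Azuma--Hoeffding inequality gives $E\Psi^4\le C$. By orthogonality of martingale increments and H\"older's inequality,
\[
\mathsf v-2\mathsf h^2\le\sum_tw_tE[x_{t-1}f_t]=E[R_u\Psi]\le(E|R_u|)^{1/2}(ER_u^2)^{1/4}(E\Psi^4)^{1/4}.
\]
By (\ref{L1}) the right side is at most $C\{\mathsf h\,d(P,Q)\}^{1/2}$.

\end{document}
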